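# Generic Identification of Binary Games without Exclusion Restrictions under a Thin-Tailed Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a one-factor structure can replace all exclusion restrictions in a simultaneous binary response model. Players interact through an unknown matrix of pairwise effects and play a pure-strategy equilibrium. The only regressor is common to all players and has full support. The factor is unmeasured, and its positive loadings and all error distributions are unknown. We assume hazards that are eventually increasing, upper tails of a common order that are thinner than exponential, and loadings that are not too dispersed. Equilibrium selection is unrestricted in entry games. In other games, a least equilibrium must be played with probability bounded away from zero. The loadings are then identified with three or more players. With five or more, the entire directed matrix is identified for generic loadings and tail constants. Three players suffice, again generically, if the matrix is symmetric or if the mirror images of the assumptions hold in the lower tail. We also give confidence sets with uniform finite-sample coverage that shrink to the true parameter in these cases.

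## 1 Introduction

A common shock plus independent individual shocks is a standard description of the unobservables in models of entry and peer effects. The common shock is also the main obstacle to learning from such models. Players in the same market may act alike because they influence one another, or because they face the same unobserved conditions (Manski, 1993). The usual remedy is to find, for each player, a regressor that shifts only that player's payoff. Such regressors are often unavailable.

Khan, Maurel and Zhang (2019), henceforth KMZ, showed that a factor structure can itself be a source of identification. In a triangular system of two binary equations, it replaces one of the two exclusion restrictions used in earlier work. When each equation has its own shock, their main result also requires two continuous measurements of the factor. They close by asking whether factor structures can help in non-triangular systems such as entry games, where identification and uniformly valid inference are both harder.

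This paper gives a positive answer on both counts. We study the game

$$Y_i=\mathbf 1\Big\{X+\sum_{j\ne i}\alpha_{ij}Y_j-\gamma_iW-\eta_i\ge0\Big\},\qquad i=1,\dots,N,$$

in which only the actions and one common regressor $X$, such as log market size, are observed. There is no excluded regressor, no measurement of $W$, and no parametric distribution.

We maintain full support of $X$, pure-strategy play, positive loadings, and a weak form of increasing hazards. We also require that a least equilibrium, when one exists, be played with probability bounded away from zero. This last condition is vacuous in entry games. Suppose, in addition, that the true shocks have thin upper tails of a common order, as normal shocks do, and that the loadings are not too dispersed. Our findings are then as follows.

1. With $N\ge5$, all $N(N-1)$ interaction effects are identified for generic loadings and tail constants.
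2. With $N\ge3$, the same holds for symmetric matrices and other common specifications. It holds for unrestricted matrices if the mirror images of our assumptions hold as well.
3. In these cases, a confidence set that is valid uniformly over the model at every sample size shrinks to the true parameter.

The identification argument uses extreme values of $X$. We do not claim a rate of convergence, or identification of the error distributions.

Section 2 presents the model and the main result, and relates them to earlier work. Section 3 treats two-sided tail conditions and inference, and Section 4 concludes. The theorems are proved in Appendices A–C.

*Notation.* We write $\eta_0=W$, $S_i(u)=P(\eta_i\ge u)$, $\bar\gamma=\max_i\gamma_i$ and $u_+=\max(u,0)$. For a set $T$ of players, $y^T$ is the profile in which exactly the members of $T$ choose 0. The relation $f\sim g$ means $f/g\to1$ at $+\infty$.

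## 2 Simultaneous Binary Model with a Common Factor

### 2.1 Model and Main Identification Result

Consider the system

$$Y_i=\mathbf 1\Big\{X+\sum_{j\ne i}\alpha_{ij}Y_j-U_i\ge0\Big\},\tag{2.1}$$

$$U_i=\gamma_iW+\eta_i,\qquad i=1,\dots,N.\tag{2.2}$$

Its solutions are the pure-strategy Nash equilibria of a complete information game. The coefficient on $X$ is taken to be positive in every equation and is normalized to one. Intercepts are absorbed in the $\eta_i$, and any further covariates are conditioned on. The econometrician observes the distribution of $(Y,X)$.

The model consists of three assumptions.

**A1** $N\ge3$, $\gamma_1=1$, and $\gamma_i>0$ for all $i$. The variables $X,W,\eta_1,\dots,\eta_N$ are mutually independent, and $X$ has a strictly positive density on $\mathbb R$.

**A2** With probability one, $Y$ solves (2.1). For some $\kappa\in(0,1]$, whenever (2.1) has a least solution in the componentwise order, that solution is played with probability at least $\kappa$ given $(X,W,\eta_1,\dots,\eta_N)$.

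**A3** For $i=0,\dots,N$, there is a convex, nondecreasing, left-continuous function $\varphi_i:\mathbb R\to[0,\infty]$ such that $\kappa e^{-\varphi_i}\le S_i\le e^{-\varphi_i}$.

A *structure* is a choice of $(\alpha,\gamma)$, error distributions and a selection rule that satisfies A1–A3 for some $\kappa$. A parameter is *identified* if it takes the same value in every structure that generates the true distribution of $(Y,X)$. The next condition is required of the true structure only.

**A4** For some $p>1$ and $\omega_0,\dots,\omega_N\in(0,\infty)$, we have $-\log S_i(u)\sim\omega_iu^p/p$ for $i=0,\dots,N$, and

$$\sum_{i=1}^N\omega_i\gamma_i(\bar\gamma-\gamma_i)^{p-1}<\omega_0.\tag{2.3}$$

**Remark 2.1.** In an entry game, where all $\alpha_{ij}\le0$, two ordered solutions must coincide. A least solution is then the only solution, so A2 places no restriction on selection. In other games, A2 allows the least equilibrium to be always played, or an equilibrium to be drawn uniformly.

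A2 also requires that a solution exist. This is guaranteed if $\alpha$ is nonnegative, triangular, or symmetric after positive rescaling of its rows. It is also guaranteed near any symmetric matrix whose rows have distinct subset sums, because small perturbations leave the set of possible best-response functions unchanged.

**Remark 2.2.** A3 holds with $\kappa=1$ for every distribution with a log-concave density. It holds with some $\kappa>0$ if the hazard is eventually nondecreasing. The tail condition in A4 restricts only the leading term of $\log S_i$, and $p$ and $\omega$ are unknown. Normal distributions and finite normal mixtures satisfy it with $p=2$. Logistic distributions do not.

Inequality (2.3) always holds when the loadings are equal. For normal errors with covariance matrix $\Sigma$, it is the condition $\Sigma^{-1}\mathbf 1>0$ of Savage (1962).

Our proofs use A2 only through two inequalities. Let $R_{\mathcal B}(x)$ be the probability that (2.1) has a solution in the set of profiles $\mathcal B$ when $X=x$. Let $L_y(x)$ be the probability that $y$ is its least solution. Then, for almost every $x$,

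$$P(Y\in\mathcal B\mid X=x)\le R_{\mathcal B}(x),\qquad P(Y=y\mid X=x)\ge\kappa L_y(x).\tag{2.4}$$

We say that a property holds *generically* if, for each $p$, it holds for all $(\gamma_2,\dots,\gamma_N,\omega_0,\dots,\omega_N)$ satisfying (2.3) outside a relatively closed set of Lebesgue measure zero. The exceptional set does not depend on $\alpha$, on the selection rule, or on any other feature of the distributions.

**Theorem 2.1.** *Suppose the true structure satisfies A1–A4. Then $\gamma$ is identified, and the following hold.*

*(i) If $N\ge5$, the unrestricted matrix $\alpha$ is generically identified.*

*(ii) Let $N\ge3$, and suppose $\alpha$ is known to lie in a given one of the following classes: symmetric matrices; matrices with $\alpha_{ij}=\alpha_i$; matrices with $\alpha_{ij}=\alpha_j$; lower triangular matrices. Then $\alpha$ is generically identified within that class. It is always identified within that class if the true loadings are equal.*

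The theorem rests on a system of linear restrictions. For nonempty $T$, let $m_T$ be the root in $(0,1/\bar\gamma)$ of

$$\omega_0m^{p-1}=\sum_{i\in T}\gamma_i\omega_i(1-\gamma_im)^{p-1}.\tag{2.5}$$

The root exists by (2.3) and is unique by monotonicity. Define

$$\lambda_i^T=\omega_i(1-\gamma_im_T)^{p-1},\qquad 
\mathcal H_T=\sum_{i\in T}\gamma_i\lambda_i^T\log\frac{\sum_{j\in T}\gamma_j\lambda_j^T}{\gamma_i\lambda_i^T}.$$

**Theorem 2.2.** *Suppose the true structure satisfies A1–A4. Consider a rival that satisfies A1 and A3, and satisfies (2.4) for the true distribution of $(Y,X)$. Then the rival has the same loadings and satisfies A4 with the same $(p,\omega)$. Moreover, if $\tilde\alpha$ is its interaction matrix and $\delta=\tilde\alpha-\alpha$, there is a constant $c\in\mathbb R$ such that*

$$\sum_{i\in T}\lambda_i^T\sum_{j\in T\setminus\{i\}}\delta_{ij}=c\,\mathcal H_T\qquad\text{for every }T\text{ with }|T|\ge2.\tag{2.6}$$

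Thus $N+1$ unknown distributions and an unknown selection rule reduce to one nuisance scalar. The coefficients of (2.6) are identified, so whether it forces $\delta=0$ is a rank condition on identified quantities.

To see where (2.6) comes from, consider $\log\int e^{zx}P(Y=y^T\mid X=x)\,dx$ for large $z$. Interaction effects contribute a term linear in $z$. The unknown distributions contribute larger terms. The singletons $T=\{i\}$ determine those terms up to one function, the part attributed to $W$. We show that a rival can offset a change in $\alpha$ only by changing that function by approximately $cz\log z$.

With identical players, such a change imitates a total interaction effect of $c\log|T|$. Pairwise interactions instead contribute a multiple of $|T|-1$. Since $\log3\ne2\log2$, triples separate the two. Unequal loadings make the relative weights $\lambda_i^T/\lambda_j^T$ vary with $T$, and this separates $\alpha_{ij}$ from $\alpha_{ji}$.

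**Remark 2.3.** System (2.6) has $2^N-N-1$ equations in $N(N-1)+1$ unknowns. Five is therefore the smallest $N$ at which it can determine an unrestricted matrix. This count is not a proof of non-identification for $N\le4$.

### 2.2 Relation to Earlier Work

We first verify that the identifying power comes from the factor structure. Without it, even the absence of interactions may be impossible to reject.

**Proposition 2.1.** *Let $U$ be independent of $X$, and let $X$ be continuously distributed. Suppose either that all $\alpha_{ij}\ge0$ and the least solution is always played, or that $\alpha_{ij}\equiv a\le0$ and the active players are those with the lowest $U_i$, with ties broken by index. Then $Y_i=\mathbf 1\{X\ge\tilde U_i\}$ almost surely, for a vector $\tilde U$ that is independent of $X$ and satisfies $|\tilde U_i-U_i|\le\sum_{j\ne i}|\alpha_{ij}|$.*

*Proof.* In the first case, the least solution is reached by iterating best responses from the zero profile, and each iterate is nondecreasing in $X$. In the second, the player of rank $k$ is active exactly when $X\ge U_{(k)}-(k-1)a$. In both cases $Y_i$ is a function of $(X,U)$ that is nondecreasing in $X$. Let $\tilde U_i$ be the value of $X$ at which it switches. The bound follows from (2.1). ∎

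The vector $\tilde U$ has the same leading tail behavior as $U$. Full support and thin tails therefore do not identify $\alpha$ on their own.

The closest paper is KMZ, from which we take the question and the factor structure (2.2). Their results concern a triangular system and use an excluded instrument. Lewbel, Schennach and Zhang (2024) dispense with instruments by means of a common factor, in a linear triangular system with continuous outcomes.

For complete information games, Tamer (2003), Ciliberto and Tamer (2009), and Bajari, Hong and Ryan (2010) obtain point identification from player-specific regressors with large support. Fox and Lazzati (2017) also use player-specific regressors. Kline (2016) and Kashaev (2018) weaken the support requirement but retain such regressors. Bresnahan and Reiss (1991) use variation in market size with a parametric error, and Berry (1992) uses a normal version of (2.2). We know of no earlier published result that identifies interaction effects in such games with unknown correlated errors and no player-specific regressor.

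For social interactions, Brock and Durlauf (2007) study how group-level unobservables obstruct identification, and Volpe (2026) removes them by comparing observably different members of a network. De Paula, Rasul and Souza (2025) recover an unknown network in a linear model with individual covariates.

Several of our tools have precedents. The use of three indicators to determine loadings parallels classical factor analysis (Anderson and Rubin, 1956). D'Haultfœuille and Maurel (2013) use a tail argument in place of an instrument in a selection model. Cho, Luo and Xiao (2024) use extreme events to separate a common factor from individual shocks when two order statistics are observed. Lemma A.1 below combines the Chernoff bound with convex duality, as is standard in large deviations.

## 3 Two-Sided Tail Conditions and Uniform Inference

### 3.1 Unrestricted Interactions with Three Players

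The substitution $(Y_i,X,W,\eta_i)\mapsto(1-Y_i,-X,-W,\sum_{j\neq i}\alpha_{ij}-\eta_i)$ preserves (2.1)–(2.2) with the same $(\alpha,\gamma)$, apart from ties of probability zero. The lower tail can therefore supply a second set of restrictions.

**B1** A2 also holds with "greatest" in place of "least", and A3 also holds for $-\eta_0,\dots,-\eta_N$.

**B2** A4 also holds for $-\eta_0,\dots,-\eta_N$, with constants $p^-$ and $\omega^-$.

B1 is added to the model, while B2 is required of the true structure only. In entry games, selection remains unrestricted.

**Theorem 3.1.** *Under A1–A4, B1 and B2, the unrestricted matrix $\alpha$ is identified for every $N\ge3$, generically in $(\gamma,\omega,\omega^-)$ for each $(p,p^-)$. If the true loadings are equal, it suffices that the ratios $\omega_i/\omega_i^-$, $i=1,\dots,N$, be distinct.*

Differences in tail asymmetry across players thus reveal the direction of influence. The genericity statement here does not cover normal errors, which have $\omega=\omega^-$. Theorem 2.1(i) covers almost every normal one-factor model that satisfies (2.3).

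### 3.2 Uniformly Valid Confidence Sets

Identification from tails raises the concern that valid confidence sets never shrink. Here they do shrink. The reason is that Theorem 2.2 excludes every rival in a class that is closed under weak limits.

Let $(Y^l,X^l)$, $l=1,\dots,n$, be a random sample of markets. Fix $\kappa$, a level $\tau\in(0,1)$, and a compact set $\Theta$ of values of $(\alpha,\gamma)$ allowed by A1. For entry games with log-concave errors, one can take $\kappa=1$.

A *candidate* $\sigma$ is a point of $\Theta$ together with independent errors satisfying A3 with this $\kappa$. Let $\Delta_n(\sigma)$ be the supremum, over intervals $I$, sets of profiles $\mathcal B$ and profiles $y$, of

$$\frac1n\sum_l\big[\mathbf 1\{Y^l\in\mathcal B\}-R^\sigma_{\mathcal B}(X^l)\big]\mathbf 1\{X^l\in I\}
\quad\text{and}\quad
\frac1n\sum_l\big[\kappa L^\sigma_y(X^l)-\mathbf 1\{Y^l=y\}\big]\mathbf 1\{X^l\in I\}.$$

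Let $\mathcal C_n$ collect the values of $(\alpha,\gamma)$ of all candidates with

$$\Delta_n(\sigma)\le c_n:=\sqrt{2\log\big(2^{2^N+1}/\tau\big)/n}.$$

This inverts a test of inequalities of the kind used by Beresteanu, Molchanov and Molinari (2011) and Galichon and Henry (2011).

**Theorem 3.2.** *Suppose the true structure satisfies A1–A3 with the given $\kappa$, and $(\alpha,\gamma)\in\Theta$.*

*(i) For every $n$, $\mathcal C_n$ contains $(\alpha,\gamma)$ with probability at least $1-\tau$.*

*(ii) Suppose also that A4 holds and that one of the identifying cases of Theorem 2.1 applies. In case (ii) of that theorem, let $\Theta$ be restricted to the stated class. Then $\sup_{\theta\in\mathcal C_n}\|\theta-(\alpha,\gamma)\|\to0$ almost surely, where $\sup\emptyset=0$.*

The same proof covers Theorem 3.1 once the restrictions implied by B1 are added to the definition of $\mathcal C_n$.

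## 4 Conclusion

Under the support, shape, tail and selection conditions above, an unmeasured common factor can replace player-specific regressors in a binary game. Five players generically suffice to identify a directed interaction matrix, and three suffice under symmetry or two-sided tail conditions. Uniformly valid and consistent inference is possible in the same cases.

Exponential tails, mixed strategies and multiple factors remain open. So do the best attainable rate, which we expect to be slow, and the computation of $\mathcal C_n$.

## Appendix A. Proof of Theorem 2.2

Tildes denote the rival. In each structure, replace $\eta_i$ by $\eta_i-\sum_{j\ne i}\alpha_{ij}$ for $i\ge1$. This preserves A3 and A4, and turns (2.1) into

$$Y_i=\mathbf 1\Big\{X-\sum_{j\ne i}\alpha_{ij}(1-Y_j)\ge U_i\Big\}.$$

Let $a_i^T=\sum_{j\in T\setminus\{i\}}\alpha_{ij}$. Let $\bar a$ bound $\sum_{j\ne i}|\alpha_{ij}|$ for all $i$ in both structures. Put $q=p/(p-1)$ and $b_i=\omega_i^{1-q}/q$. Define

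$$\Lambda_i(z)=\sup_u\{zu-\varphi_i(u)\},$$

$$G_T(z;a)=\sup_{x,w}\Big\{zx-\varphi_0(w)-\sum_{i\in T}\varphi_i(x-a_i-\gamma_iw)\Big\}.\tag{A.1}$$

The functions $\varphi_i$ and $\Lambda_i$ are convex conjugates of each other, with $\Lambda_i=\infty$ on $(-\infty,0)$. Since conjugation reverses inequalities,

$$\varphi_i(u)\sim\omega_iu^p/p\iff\Lambda_i(z)\sim b_iz^q.\tag{A.2}$$

Call a structure *thin* if $\liminf_{u\to\infty}\varphi_i(u)/u^p>0$ for all $i$. In a thin structure, each $\Lambda_i$ is finite and continuous on $[0,\infty)$. A *split* of $z$ is a vector $(z_i)_{i\in T}$ of nonnegative numbers with sum $z$.

**Lemma A.1.** *In a thin structure, the following hold for every nonempty $T$ and every $a\in\mathbb R^T$.*

*(a) For $z>0$,*
$$G_T(z;a)=\min_{\text{splits of }z}\Big\{\Lambda_0\Big(\sum_{i\in T}\gamma_iz_i\Big)+\sum_{i\in T}\big[\Lambda_i(z_i)+a_iz_i\big]\Big\}.\tag{A.3}$$

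*(b) Every $t>0$ equals $\sum_{i\in T}\gamma_iz_i$ for an optimal split of some $z>0$.*

*(c) As $z\to\infty$, $\ \log E\exp\{z\min_{i\in T}(U_i+a_i)\}=G_T(z;a)+O(\log z)$.*

*Proof.* (a) We use Theorem 16.3 of Rockafellar (1970). If $g$ is proper and convex, and the range of a linear map $A$ meets the relative interior of $\operatorname{dom}g$, then $(g\circ A)^*(\xi)=\min\{g^*(\zeta):A^*\zeta=\xi\}$. Take

$$g(w,(u_i))=\varphi_0(w)+\sum_{i\in T}\varphi_i(u_i-a_i),\qquad A(x,w)=(w,(x-\gamma_iw)_{i\in T}),\qquad \xi=(z,0).$$

The range condition holds because each $\varphi_i$ is finite on a left half-line.

(b) For each $z$, the values of $\sum\gamma_iz_i$ at optimal splits form a nonempty compact interval $\mathcal T(z)\subset[z\min_i\gamma_i,z\bar\gamma]$. By the maximum theorem, $\mathcal T$ is upper hemicontinuous. The sets $\{z:\max\mathcal T(z)<t\}$ and $\{z:\min\mathcal T(z)>t\}$ are therefore open, disjoint and nonempty. They cannot cover $(0,\infty)$.

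(c) Consider the event that $W\ge w$ and $\eta_i\ge x-a_i-\gamma_iw$ for all $i\in T$. On it, $\min_{i\in T}(U_i+a_i)\ge x$. By independence and A3, the left side of (c) is at least $G_T(z;a)+(N+1)\log\kappa$.

For the upper bound, $z\min_{i\in T}(U_i+a_i)\le\sum z_i(U_i+a_i)$ for every split. By independence and (a), it suffices to show that

$$\log Ee^{z\eta_i}\le\Lambda_i(z)+C\log(2+z)\qquad(z\ge0).\tag{A.4}$$

Choose $u_0\le0$ with $\varphi_i(u_0)<\infty$. By thinness, for $K$ large we have $\varphi_i(u)\ge(1+z)(u-u_0)$ whenever $u\ge u_z:=K(1+z)^{1/(p-1)}$. For $z>0$, cut the integral $Ee^{z\eta_i}=\int ze^{zu}S_i(u)\,du$ at $u_0$ and $u_z$. This gives

$$Ee^{z\eta_i}\le(1+z)e^{zu_0}+z(u_z-u_0)e^{\Lambda_i(z)},$$

which also holds at $z=0$. Since $zu_0\le\Lambda_i(z)+\varphi_i(u_0)$, (A.4) follows. ∎

**Lemma A.2.** *Suppose A1, A3, A4 and (2.4) hold. For nonempty $T$, as $z\to\infty$:*

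*(a) the optimal splits in (A.3) satisfy $z_i/z\to\lambda_i^T/\sum_{j\in T}\lambda_j^T$;*

*(b) $\log\int ze^{zx}P(Y=y^T\mid X=x)\,dx=G_T(z;a^T)+O(\log z)$.*

*Proof.* (a) Put $s_i=z_i/z$ and divide the objective in (A.3) by $z^q$. It converges uniformly on the simplex to the strictly convex, homogeneous function

$$b_0\Big(\sum\gamma_is_i\Big)^q+\sum b_is_i^q.$$

By (2.5), the $i$th partial derivative of this function at $s=\lambda^T$ is $\gamma_im_T+(1-\gamma_im_T)=1$. Its minimizer on the simplex is therefore proportional to $\lambda^T$.

(b) If $y^T$ is a solution at $x$, then $\min_{i\in T}(U_i+a_i^T)>x$. The upper bound follows from (2.4) and Lemma A.1(c).

For the lower bound, put $(x,w)=z^{q-1}(\xi,\mu)$ in (A.1) and divide by $z^q$. The resulting finite concave functions converge pointwise, and hence locally uniformly, to

$$\xi-\frac1p\Big[\omega_0\mu_+^p+\sum_{i\in T}\omega_i(\xi-\gamma_i\mu)_+^p\Big].$$

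This limit has a unique maximizer, at which $\xi>0$ and $\mu=m_T\xi$. Hence, for large $z$, (A.1) has a maximizer $(x_z,w_z)$, with $x_z\to\infty$ and $w_z/x_z\to m_T$. In particular, $w_z\to\infty$ and $x_z-\bar\gamma w_z\to\infty$.

Consider the event on which

- $w_z\le W<w_z+1$;
- $\eta_i\ge x_z-a_i^T-\gamma_iw_z$ for all $i\in T$;
- $\eta_j\le x_z-1-\bar a-\gamma_j(w_z+1)$ for all $j\notin T$.

On this event, for any $x\in(x_z-1,x_z)$, players outside $T$ choose 1 whatever the others do, and $y^T$ is a solution. It is therefore the least solution.

Convexity and A4 give $\varphi_0(w+1)-\varphi_0(w)\to\infty$. The first condition thus has probability at least $(\kappa/2)e^{-\varphi_0(w_z)}$ for large $z$. The probability of the second is bounded below by A3, and that of the third tends to one. By independence and (2.4), the integral in (b) is at least a positive constant times $e^{G_T(z;a^T)}$. ∎

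We now prove the theorem in three steps.

**Step 1: the rival is thin.** Let $Q_T(x)=P(Y_i=0\text{ for all }i\in T\mid X=x)$. Apply (2.4) to this event and to its complement. In either structure,

$$P\big(\min_{i\in T}U_i>x+\bar a\big)\le Q_T(x)\le P\big(\min_{i\in T}U_i>x-\bar a\big).$$

Integrating against $ze^{zx}$ gives

$$\log Ee^{z\min_T\tilde U_i}=\log Ee^{z\min_TU_i}+O(z).\tag{A.5}$$

For $T=\{i\}$, it follows that $\log Ee^{z\tilde\eta_i}+\log Ee^{z\tilde\gamma_i\tilde W}=O(z^q)$. Each term is at least $-C(1+z)$, so each is $O(z^q)$. Markov's inequality and A3 then give $\tilde\Lambda_i(z)\le Cz^q$ for large $z$ and all $i=0,\dots,N$. By conjugacy, the rival is thin. Lemma A.1(c) and (A.5) now yield

$$\tilde G_T(z;0)=G_T(z;0)+O(z).\tag{A.6}$$

**Step 2: the loadings and tail constants agree.** Let $g_i=b_0^{1/q}\gamma_i$ and $B_i=b_i+g_i^q$. For singletons, (A.6) reads

$$\tilde\Lambda_i(z)=B_iz^q-\tilde\Lambda_0(\tilde\gamma_iz)+o(z^q).\tag{A.7}$$

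Fix a pair $\{i,j\}$. Let $J(u,v)=(u+v)^q-u^q-v^q$, and for $h\in[0,\infty)^N$ define

$$V_{ij}(h)=\min_{0\le s\le1}\big\{B_is^q+B_j(1-s)^q+J(h_is,h_j(1-s))\big\}.$$

By (A.2) and (A.3), $G_{\{i,j\}}(z;0)/z^q\to V_{ij}(g)$.

At $h=g$, the derivative of the objective at $s=0$ is $q[b_0\gamma_j^{q-1}(\gamma_i-\gamma_j)-b_j]$. This is negative because (2.3) implies $\omega_j\gamma_j(\gamma_i-\gamma_j)_+^{p-1}<\omega_0$. Symmetrically, the derivative at $s=1$ is positive. Hence $V_{ij}(g)<\min(B_i,B_j)$.

We use the following monotonicity property.

> **(M)** Suppose $h_i',h_j'>0$ and $V_{ij}(h')<\min(B_i,B_j)$. If $(h_i,h_j)\le(h'_i,h'_j)$ with at least one strict inequality, then $V_{ij}(h)<V_{ij}(h')$.

To verify it, evaluate the objective for $h$ at a minimizer for $h'$. That minimizer is interior, and $J$ is strictly increasing in each argument when the other is positive.

Combining (A.3), (A.6) and (A.7) gives

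$$V_{ij}(g)=\min_{0\le s\le1}\Big\{B_is^q+B_j(1-s)^q+\frac{\tilde\Lambda_0(t)-\tilde\Lambda_0(\tilde\gamma_isz)-\tilde\Lambda_0(\tilde\gamma_j(1-s)z)}{z^q}\Big\}+o(1),\tag{A.8}$$

where $t=z(\tilde\gamma_is+\tilde\gamma_j(1-s))$. The objective here differs from the rival's objective in (A.3), divided by $z^q$, by $o(1)$ uniformly in $s$.

Let $\underline e\le\bar e$ be the lower and upper limits of $\tilde\Lambda_0(t)/t^q$. By Step 1, both lie in $[0,\infty)$.

First fix $s$, and let $z\to\infty$ along a sequence on which $\tilde\Lambda_0(t)/t^q\to\underline e$. The fraction in (A.8) has upper limit at most $\underline e\,J(\tilde\gamma_is,\tilde\gamma_j(1-s))$. Since $s$ is arbitrary,

$$V_{ij}(g)\le V_{ij}(\underline e^{1/q}\tilde\gamma).$$

Next choose $t_n\to\infty$ with $\tilde\Lambda_0(t_n)/t_n^q\to\bar e$. By Lemma A.1(b), each $t_n$ arises from an optimal split $(s_nz_n,(1-s_n)z_n)$ of the rival. Pass to a subsequence with $s_n\to s$. The fraction in (A.8) has lower limit at least $\bar e\,J(\tilde\gamma_is,\tilde\gamma_j(1-s))$. Therefore

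$$V_{ij}(g)\ge V_{ij}(\bar e^{1/q}\tilde\gamma).$$

By (M), these two inequalities force $\underline e=\bar e=:e$. With $\tilde g=e^{1/q}\tilde\gamma$, we then have $V_{ij}(\tilde g)=V_{ij}(g)$ for every pair. Since (M) gives $V_{ij}(0)<V_{ij}(g)$, we have $e>0$.

By (M) again, the differences $\tilde g_i-g_i$ and $\tilde g_j-g_j$ are either both zero or of strictly opposite signs. Three numbers cannot have pairwise opposite signs, so $N\ge3$ implies $\tilde g=g$. The normalization $\gamma_1=\tilde\gamma_1=1$ gives $e=b_0$ and $\tilde\gamma=\gamma$. By (A.7) and (A.2), the rival satisfies A4 with the same $(p,\omega)$.

**Step 3: the linear restrictions.** Lemma A.2 now applies to both structures, so

$$\tilde G_T(z;\tilde a^T)=G_T(z;a^T)+O(\log z).\tag{A.9}$$

Let $D=\Lambda_0-\tilde\Lambda_0$. For singletons, (A.9) gives

$$\tilde\Lambda_i(z)-\Lambda_i(z)=D(\gamma_iz)+O(\log z).\tag{A.10}$$

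Fix $T$ with $|T|\ge2$. For large $t$, use Lemma A.1(b) to choose an optimal split for the true structure with $\sum\gamma_iz_i=t$. Put $v_i(t)=\gamma_iz_i/t$. By Lemma A.2(a),

$$v_i(t)\to v_i:=\frac{\gamma_i\lambda_i^T}{\sum_{j\in T}\gamma_j\lambda_j^T}\in(0,1).$$

This split is feasible in the rival's problem (A.3). Together with (A.9) and (A.10), this gives

$$D(t)\le\sum_{i\in T}D(\gamma_iz_i)+\sum_{i\in T}(\tilde a_i^T-a_i^T)z_i+o(t).$$

Writing $d(t)=D(t)/t$, we obtain

$$d(t)\le\sum_{i\in T}v_i(t)\,d\big(v_i(t)t\big)+\beta_T+o(1),\qquad
\beta_T=\frac{\sum_{i\in T}\lambda_i^T(\tilde a_i^T-a_i^T)}{\sum_{i\in T}\gamma_i\lambda_i^T}.$$

Let $H_T=-\sum v_i\log v_i>0$. Take any $c'>\beta_T/H_T$ and put $f(t)=d(t)-c'\log t$. There are $t_0$ and $\varepsilon>0$ such that, for all $t\ge t_0$,

$$f(t)\le\sum_{i\in T}v_i(t)f\big(v_i(t)t\big),\qquad\varepsilon\le v_i(t)\le1-\varepsilon.$$

Thus $f(t)\le f(t')$ for some $t'\in[\varepsilon t,(1-\varepsilon)t]$. Iterating shows that $f(t)\le\max_{[\varepsilon t_0,t_0]}f<\infty$. Hence $\limsup d(t)/\log t\le\beta_T/H_T$.

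Exchanging the two structures changes the signs of $d$ and $\beta_T$ and leaves $H_T$ unchanged. It follows that

$$\lim_{t\to\infty}\frac{d(t)}{\log t}=\frac{\beta_T}{H_T}.$$

The left side does not depend on $T$. Call it $c$. Since $\mathcal H_T=H_T\sum_{i\in T}\gamma_i\lambda_i^T$, this is (2.6). ∎

## Appendix B. Proofs of Theorems 2.1 and 3.1

The loadings are identified by Theorem 2.2. It remains to show that (2.6), as a linear system in $(\delta,c)$ with $\delta$ in the relevant class, has only the zero solution.

**Reduction to one parameter value.** Condition (2.3) describes the region above the graph of a continuous function on an open orthant, so it defines an open connected set. On this set, $m_T$ is real analytic in $(\gamma,\omega)$ by the implicit function theorem. So are all coefficients of (2.6).

If the system has full column rank at one point, some maximal minor is a nonzero analytic function. Its zero set is relatively closed and has measure zero. It therefore suffices to find one point of full rank.

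**Theorem 2.1(ii).** Let all $\gamma_i=1$, and write $\chi(u)=u\log u$. Dividing (2.6) by $(1-m_T)^{p-1}$ gives

$$\sum_{\{i,j\}\subset T}(\omega_i\delta_{ij}+\omega_j\delta_{ji})=c\Big[\chi\Big(\sum_{i\in T}\omega_i\Big)-\sum_{i\in T}\chi(\omega_i)\Big].$$

From the equation for $\{1,2,3\}$, subtract those for its three pairs. The left side vanishes, and the right side is $c$ times a third difference of $\chi$:

$$0=-c\int_0^{\omega_1}\!\!\int_0^{\omega_2}\!\!\int_0^{\omega_3}\frac{du\,dv\,dw}{(u+v+w)^2}.$$

Hence $c=0$, and

$$\omega_i\delta_{ij}+\omega_j\delta_{ji}=0\qquad\text{for all }i\ne j.\tag{B.1}$$

For symmetric or lower triangular $\delta$, this gives $\delta=0$. If $\delta_{ij}=\delta_i$, the numbers $\omega_i\delta_i$ have zero pairwise sums, and so they vanish because $N\ge3$. If $\delta_{ij}=\delta_j$, the same argument applies to $\delta_i/\omega_i$.

**Theorem 2.1(i).** Let $\rho=p-1$ and $\omega_0=\dots=\omega_N=1$. Let $\gamma_i=1+\epsilon h_i$ with $h_i=i-1$. Condition (2.3) holds for small $\epsilon$. Write $r=|T|$ and $\mu_T=m_T/(1-m_T)$. As $\epsilon\to0$,

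$$\frac{\lambda_i^T}{(1-m_T)^\rho}=1-\rho\epsilon h_i\mu_T+O(\epsilon^2),\qquad
\mu_T\to r^{1/\rho},\qquad
\frac{\mathcal H_T}{(1-m_T)^\rho}\to r\log r.$$

Suppose (2.6) has a nonzero solution for every $\epsilon$ in a sequence decreasing to zero. Change variables to

$$s_{ij}=\delta_{ij}+\delta_{ji},\qquad t_{ij}=-\rho\epsilon(h_i\delta_{ij}+h_j\delta_{ji}).$$

This map is invertible because the $h_i$ are distinct. Normalize $\|(s,t,c)\|=1$, so that $\epsilon\delta$ is bounded. A subsequence then converges to a nonzero $(s,t,c)$ satisfying

$$\sum_{\{i,j\}\subset T}\big(s_{ij}+r^{1/\rho}t_{ij}\big)=c\,r\log r\qquad(|T|=r\ge2).\tag{B.2}$$

The equations for pairs show that $s_{ij}+2^{1/\rho}t_{ij}$ does not depend on the pair.

Let $u_{ij}=s_{ij}+3^{1/\rho}t_{ij}$. For distinct $i,j,k,l$, add the equations for $\{i,j,k\}$ and $\{i,j,l\}$, and subtract those for $\{i,k,l\}$ and $\{j,k,l\}$. This gives $u_{ij}=u_{kl}$. When $N\ge5$, any two overlapping pairs are both disjoint from some third pair, so $u_{ij}$ is constant as well.

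Thus $s_{ij}\equiv s$ and $t_{ij}\equiv t$, and (B.2) becomes

$$s+r^{1/\rho}t=2c\,\frac{\log r}{r-1},\qquad r=2,3,4.$$

Suppose $c\ne0$, and change signs so that $c>0$. As a function of $\log r$, the ratio $\log r/(r-1)$ has successive slopes of about $-0.355$ and $-0.303$ at these three points. The right side is therefore decreasing and strictly convex in $\log r$. The left side can decrease only if $t<0$, and it is then concave in $\log r$. This contradiction gives $c=0$, and then $s=t=0$, contrary to the normalization. The system thus has full rank for all small $\epsilon>0$.

**Theorem 3.1.** Apply Theorem 2.2 to the original model and to the reflected model. This gives two systems (2.6) with the same $\delta$ and separate constants $c$ and $c^-$. With equal loadings, both constants vanish and (B.1) holds for both $\omega$ and $\omega^-$. If $\omega_i/\omega_i^-\ne\omega_j/\omega_j^-$, these two equations give $\delta_{ij}=\delta_{ji}=0$.

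The set of admissible $(\gamma,\omega,\omega^-)$ is again open and connected. The analytic argument above, applied to the stacked system, gives the generic statement. ∎

## Appendix C. Proof of Theorem 3.2

**(i)** Condition on $X^1,\dots,X^n$ and order the markets by $X^l$. For each $\mathcal B$, the variables $\mathbf 1\{Y^l\in\mathcal B\}-P(Y\in\mathcal B\mid X^l)$ are independent and centered, and each has range of length one. By the maximal form of Hoeffding's (1963) inequality, some partial sum exceeds $nc_n/2$ in absolute value with probability at most $2e^{-nc_n^2/2}$.

A sum over an interval is a difference of two partial sums. A union bound over the $2^{2^N}$ sets $\mathcal B$, together with (2.4), shows that the true candidate has $\Delta_n\le c_n$ with probability at least $1-\tau$.

**(ii)** Fix a sample path on which the empirical probabilities of the events $\{Y\in\mathcal B,X\in I\}$ converge uniformly. By the Glivenko–Cantelli theorem, such paths have probability one.

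For fixed $U$, the solution set of (2.1) changes at no more than $N2^{N-1}$ values of $x$. Hence $R^\sigma_{\mathcal B}$ and $L_y^\sigma$ are mixtures of indicators of unions of a bounded number of intervals. The sample averages defining $\Delta_n(\sigma)$ therefore converge to their expectations uniformly in $\sigma$ and $I$.

Suppose the claim fails on this path. Then, along a subsequence, there are candidates $\sigma_n$ with $\Delta_n(\sigma_n)\le c_n$ whose parameters converge to some $(\alpha^*,\gamma^*)\ne(\alpha,\gamma)$ in $\Theta$. For every $I$, $\mathcal B$ and $y$, they satisfy

$$\begin{aligned}
P(Y\in\mathcal B,X\in I)&\le E\big[R^{\sigma_n}_{\mathcal B}(X)\mathbf 1\{X\in I\}\big]+o(1),\\
P(Y=y,X\in I)&\ge\kappa E\big[L^{\sigma_n}_y(X)\mathbf 1\{X\in I\}\big]-o(1).
\end{aligned}\tag{C.1}$$

*Tightness.* Let $\bar a$ bound the absolute row sums on $\Theta$. Take $I=[k,k+1]$ and $\mathcal B=\{(1,\dots,1)\}$ in (C.1). This gives

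$$\liminf_nP\big(\max_iU_i^{(n)}\le k+1+\bar a\big)\ge P\big(Y=(1,\dots,1)\mid X\in I\big).$$

The right side tends to one as $k\to\infty$. The zero profile gives the corresponding lower bound, so $U^{(n)}$ is tight.

Shift locations so that $W^{(n)}$ has median zero, leaving $U^{(n)}$ unchanged. Each tail probability of $\eta_i^{(n)}$ is then at most twice that of $U_i^{(n)}$. So the $\eta_i^{(n)}$ are tight, and so is $W^{(n)}=U_1^{(n)}-\eta_1^{(n)}$. Pass to weak limits, and call the resulting candidate $\sigma^*$.

*The limit satisfies A3.* The function $\limsup_n\varphi_i^{(n)}$ is convex and nondecreasing. It satisfies the two bounds in A3 at every continuity point of $S_i^*$. Since $S_i^*$ is left-continuous, the left-continuous version of this function satisfies them everywhere.

*The limit satisfies (2.4).* For all but countably many $x$, no $U_i^*$ has an atom at any threshold $x+\sum_{j\ne i}\alpha^*_{ij}y_j$. At such $x$, $R^{\sigma_n}_{\mathcal B}(x)\to R^{\sigma^*}_{\mathcal B}(x)$ and $L_y^{\sigma_n}(x)\to L_y^{\sigma^*}(x)$. By dominated convergence, (C.1) holds for $\sigma^*$ on every interval with no error term. This implies (2.4).

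Theorem 2.2 and the rank results of Appendix B now give $(\alpha^*,\gamma^*)=(\alpha,\gamma)$, a contradiction. ∎

## References

Anderson, T. W., and H. Rubin (1956): "Statistical Inference in Factor Analysis," *Proceedings of the Third Berkeley Symposium*, vol. 5.

Bajari, P., H. Hong, and S. Ryan (2010): "Identification and Estimation of a Discrete Game of Complete Information," *Econometrica*, 78.

Beresteanu, A., I. Molchanov, and F. Molinari (2011): "Sharp Identification Regions in Models with Convex Moment Predictions," *Econometrica*, 79.

Berry, S. (1992): "Estimation of a Model of Entry in the Airline Industry," *Econometrica*, 60.

Bresnahan, T., and P. Reiss (1991): "Entry and Competition in Concentrated Markets," *Journal of Political Economy*, 99.

Brock, W., and S. Durlauf (2007): "Identification of Binary Choice Models with Social Interactions," *Journal of Econometrics*, 140.

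Cho, J., Y. Luo, and R. Xiao (2024): "Deconvolution from Two Order Statistics," arXiv:2403.17777.

Ciliberto, F., and E. Tamer (2009): "Market Structure and Multiple Equilibria in Airline Markets," *Econometrica*, 77.

de Paula, Á., I. Rasul, and P. Souza (2025): "Identifying Network Ties from Panel Data: Theory and an Application to Tax Competition," *Review of Economic Studies*, 92.

D'Haultfœuille, X., and A. Maurel (2013): "Another Look at the Identification at Infinity of Sample Selection Models," *Econometric Theory*, 29.

Fox, J., and N. Lazzati (2017): "A Note on Identification of Discrete Choice Models for Bundles and Binary Games," *Quantitative Economics*, 8.

Galichon, A., and M. Henry (2011): "Set Identification in Models with Multiple Equilibria," *Review of Economic Studies*, 78.

Hoeffding, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58.

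Kashaev, N. (2018): "Identification of Semiparametric Discrete Outcome Models with Bounded Covariates," arXiv:1811.05555.

Khan, S., A. Maurel, and Y. Zhang (2019): "Informational Content of Factor Structures in Simultaneous Binary Response Models," arXiv:1910.01318.

Kline, B. (2016): "The Empirical Content of Games with Bounded Regressors," *Quantitative Economics*, 7.

Lewbel, A., S. Schennach, and L. Zhang (2024): "Identification of a Triangular Two Equation System without Instruments," *Journal of Business & Economic Statistics*, 42.

Manski, C. (1993): "Identification of Endogenous Social Effects: The Reflection Problem," *Review of Economic Studies*, 60.

Rockafellar, R. T. (1970): *Convex Analysis*, Princeton University Press.

Savage, I. R. (1962): "Mills' Ratio for Multivariate Normal Distributions," *Journal of Research of the National Bureau of Standards*, 66B.

Tamer, E. (2003): "Incomplete Simultaneous Discrete Response Model with Multiple Equilibria," *Review of Economic Studies*, 70.

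Volpe, O. (2026): "Discrete Choice with Generalized Social Interactions," arXiv:2610.27324.
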